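\documentclass[11pt,oneside,reqno]{amsart}
\usepackage[a4paper]{geometry}
\usepackage{amssymb,hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\EE}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\cW}{\mathcal W}
\newcommand{\sA}{\mathsf A}
\newcommand{\sT}{\mathsf T}
\newcommand{\corr}[1]{\left\langle #1\right\rangle}

\title{Affine Rigidity of Hidden Elliptic Analytic Volterra Equations with Irrational Hurst Index}
\author{Claude}
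\date{Autonomous unpublished manuscript}

\begin{document}
\sloppy

\begin{abstract}
In this paper, we ask when two stochastic Volterra equations produce the same observed process $F(Y)$. We work with the fractional kernel of irrational Hurst index $H\in(0,1)$, real analytic coefficients and observation maps, and a deterministic initial point at which the diffusion matrix is invertible. We prove that the law of $F(Y)$ on any initial time interval determines $F$ and the diffusion matrix up to an affine change of coordinates, after an explicit subspace of invisible directions is factored out. For driftless equations, this classifies all identities in law. If neither equation has invisible directions, the drift is determined as well. We make no genericity assumption: the observation may be scalar, and the model may have a continuous group of symmetries. These statements fail for $H=1/2$. The proof rests on a short-distance product expansion for the integrals which arise from expected generalized Volterra signatures.
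\end{abstract}
\maketitle

\section{Introduction}
Systems with memory are seldom observed in full. The volatility of an asset, for example, is commonly modeled as a function of hidden factors with power-law memory \cite{GJR,ALP}, and neural stochastic Volterra equations learn dynamics of this kind from data \cite{BPS}. One attraction of such models is that their ingredients can be interpreted. This is meaningful only to the extent that the observations determine them.

We study this question for the system
\begin{equation}\label{SVE}
Y_t=\mathbf y+\int_0^tk(t-r)\,b(Y_r)\,dr+\int_0^tk(t-r)\,\sigma(Y_r)\,dW_r,\qquad Z_t=F(Y_t),
\end{equation}
where $Y$ takes values in $\RR^n$, $W$ is a Brownian motion, and $k(t)=t^{H-1/2}/\Gamma(H+1/2)$. Only the law of $Z$ is known. The dimension $n$, the point $\mathbf y$, the drift $b$, the diffusion matrix $a=\sigma\sigma^\top$ and the map $F$ are all unknown.

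A natural tool is the stochastic Taylor expansion of Feng and Zhang \cite{FZ}. Extending the Volterra signature of \cite{HHPT}, Ali, Feng and Tindel \cite{AFT} organize its terms into the generalized Volterra signature, which is indexed by a kernel tree together with a differential tree. Cuchiero, Hager, Pachschw\"oll and Pelizzari \cite{CHPP} obtain expansions of $F(Y_t)$ and of its expectation for singular kernels. The injectivity theorems in \cite{AFT} recover the driving path from the signature. Our question concerns the other half of the expansion, namely its coefficients. Taking expectations glues the kernel trees into graphs, and one obtains asymptotic series of the form
\[
\EE[Z_{t_1}\cdots Z_{t_N}]\sim\sum_Gc_G(b,a,F)\,I_G(t_1,\dots,t_N).
\]
The numbers $c_G$ cannot simply be read off, because the integrals $I_G$ are linearly dependent. For $N=1$, all graphs with given numbers of vertices and edges produce multiples of the same power of $t_1$.

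Uniqueness of minimal realizations is classical for systems with an observed input. It holds up to linear maps for linear systems \cite{Kalman}, and up to diffeomorphisms for nonlinear ones \cite{Sussmann}. With unobserved noise, the problem goes back to Blackwell and Koopmans \cite{BK}. For diffusions, that is for $H=1/2$, there are many coincidences. They come from nonlinear changes of variables, from radial parts, and from the intertwinings of Rogers and Pitman \cite{RP}, which need not be induced by any map between the state spaces. The identifiability theorems for latent diffusions in \cite{HPFT,Wang} assume an injective observation map, while \cite{AKLM} studies non-invertible observations when the latent law is known. For Volterra equations, the failure of the Markov property was established in \cite{FGW}.

Throughout, $H\in(0,1)$ is irrational, the functions $b,a,F$ are real analytic, and $a(\mathbf y)$ is invertible. A subspace of $\RR^n$ is \emph{invisible} if $F$ and the projected diffusion matrix descend to the quotient by it. A model is \emph{reduced} if its only invisible subspace is $\{0\}$. This holds, for instance, whenever $F$ is not constant along any direction. Under these standing assumptions, we prove the following.

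\begin{itemize}
\item \emph{Affine rigidity.} Whatever the drift, the law of $Z$ on any interval $[0,T]$ determines the quotient of $(F,a,\mathbf y)$ by its largest invisible subspace, up to an affine isomorphism. Two reduced models with the same output law are affinely conjugate, drift included (Theorem~\ref{main}).
\item \emph{Classification of identities in law.} Two driftless models, of any dimensions, have the same output law if and only if these quotients are affinely conjugate. A reduced model with drift is the unique realization of its output law of minimal dimension, up to affine maps (Corollary~\ref{classification}).
\item \emph{No nonlinear factors.} If $F(Y)$ has the law of the solution of another equation in this class, then $F$ is affine (Corollary~\ref{nofactor}).
\item \emph{A product expansion.} We compute the terms of low order in $H$ which appear when two observation times merge (Proposition~\ref{OPE}). They allow us to construct new observables from old ones, and eventually to recover the flat connection of the hidden space.
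\end{itemize}

The results apply to every model in the class. In particular, they apply when a continuous symmetry makes it impossible to reconstruct $Y$ from $Z$, even locally. We do not treat rational $H\ne1/2$ or degenerate noise. For a model which is not reduced, we do not identify the drift or the factors which reach the output only through it.

Several tools are borrowed from field theory: response variables \cite{MSR}, operator product expansions \cite{Wilson}, sector decompositions \cite{Hepp}, analytic regularization \cite{Speer}, and expansion by subgraphs \cite{Smirnov}. We prove the versions that we need. The last step, which recovers tensors from their contractions through the invariant theory of the orthogonal group, is familiar from edge-coloring models \cite{Szegedy}.

\section{Preliminaries}
We introduce the class of models and a calculus of formal symbols. We set $\beta=H+1/2$ and $k_\alpha(t)=t^{\alpha-1}\mathbf 1_{t>0}/\Gamma(\alpha)$, so that $k=k_\beta$.

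\subsection{Hidden Volterra models}
\begin{defn}[Model]
A \emph{model} consists of a point $\mathbf y\in\RR^n$, continuous coefficients $b,\sigma$ of linear growth, a Borel map $F:\RR^n\to\RR^q$, and a continuous weak solution of \eqref{SVE}. We require that $b$, $a=\sigma\sigma^\top$ and $F$ be real analytic near $\mathbf y$, and that $a(\mathbf y)$ be invertible. The model is \emph{globally analytic} if $b,a,F$ are real analytic on $\RR^n$.
\end{defn}

We always translate the initial point to $\mathbf y=0$. Affine maps matching the initial points then become linear. Objects attached to a second model carry a tilde.

\begin{defn}[Conjugacy]
Two germs $(b,a,F)$ and $(\tilde b,\tilde a,\tilde F)$ are \emph{conjugate} if there is a linear isomorphism $R:\RR^n\to\RR^{\tilde n}$ such that, near $0$,
\[
\tilde F(Ry)=F(y),\qquad\tilde a(Ry)=Ra(y)R^\top,\qquad\tilde b(Ry)=Rb(y).
\]
Conjugacy of pairs $(a,F)$ is defined by the first two identities.
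\end{defn}

\begin{defn}[Reduction]
A subspace $\cN\subset\RR^n$ with quotient map $\pi$ is \emph{invisible} if, near $0$,
\[
F=\bar F\circ\pi\qquad\text{and}\qquad\pi a\pi^\top=\bar a\circ\pi
\]
for some $\bar F,\bar a$. A sum of invisible subspaces is invisible, so there is a largest one. The corresponding pair $(\bar a,\bar F)$ is the \emph{reduction} of the model. The model, or its germ, is \emph{reduced} if this subspace is $\{0\}$.
\end{defn}

\begin{example}
Every model with $F(y)=|y|^2$ is reduced. A model on $\RR^2$ which observes the first coordinate is reduced exactly when $a^{11}$ depends on the second coordinate.
\end{example}

\subsection{Jets and symbols}
Let $y_0,y_1,\dots$ and $p_0,p_1,\dots$ be variables in $\RR^n$. We think of $y_j$ as the $j$-th time derivative of $Y$. Let $\cR$ be the ring of polynomials in $y_1,y_2,\dots$ whose coefficients are real analytic germs at $y_0=0$. Let $\cL$ be its field of fractions, and set $\cR^+=\cR[p_0,p_1,\dots]$. These rings carry the derivation $\partial$ given by $\partial y_j=y_{j+1}$ and $\partial p_j=p_{j+1}$. We regard $b,a,F$ as functions of $y_0$, and write $\nabla$ for differentiation in $y_0$. Since $a$ is positive definite near $0$,
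\begin{equation}\label{pos}
\xi a\xi^\top\ne0\qquad\text{for every nonzero row vector $\xi$ over }\cL.
\end{equation}

We use formal operators $P=\sum_{l\ge0}P_l\,\partial^{\alpha-l}$ with matrix coefficients and $\alpha\in\ZZ+\beta\ZZ$. They are multiplied by the rule $\partial^\alpha f=\sum_j\binom\alpha j(\partial^jf)\,\partial^{\alpha-j}$. The symbol $P(\omega)=\sum_lP_l\,\omega^{\alpha-l}$ satisfies
\[
(PQ)(\omega)=P(\omega+\partial)\,Q(\omega).
\]
An operator with an invertible leading coefficient is invertible. We set $K=\partial^{-\beta}$. The adjoint $P\mapsto P^*$ is the anti-involution which transposes coefficients and satisfies $\partial^*=-\partial$ and $K^*=K$.

Finally, we set
\[
\cH(y_0,p_0)=b(y_0)\cdot p_0+\tfrac12\,p_0^\top a(y_0)\,p_0,\qquad M=\nabla(b+ap_0).
\]

\begin{defn}[Brackets]
For $O\in\cR^+$, let $D_O=\sum_j\frac{\partial O}{\partial y_j}\,\partial^j$, which is a row of differential operators. For $O'\in\cR$, define
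\[
\{O,O'\}_2=D_O\,KaK\,D_{O'}^*,\qquad\{O,O'\}_3=D_O\,KMKaK\,D_{O'}^*.
\]
\end{defn}

\section{Volterra correlations}
In this section, we attach correlation functions to elements of $\cR^+$. Derivatives of $Y$ do not exist as random variables, so the definition uses analytic continuation in the exponents of the kernels.

\subsection{Kernel graphs}
A \emph{kernel graph} $G$ is a finite directed multigraph without loops, with $N$ external and $m$ internal vertices. We denote its edge set by $E$. The external vertices are given distinct times in an interval $(0,L)$. For exponents $\boldsymbol\alpha=(\alpha_f)_{f\in E}$ and a weight $\phi$ depending on all vertex times, set
\[
I_G(\boldsymbol\alpha,\phi)=\int_{(0,L)^m}\phi(x)\prod_{f=(u\to v)}k_{\alpha_f}(x_v-x_u)\,dx,
\]
where the internal times are integrated. Restricting to one total order of the times gives the analogue of a compatible Volterra tree with a ladder differential tree \cite{AFT}. For $S\subset E$, write $\alpha_S=\sum_{f\in S}\alpha_f$. We consider the connected open set
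\[
U=\{\boldsymbol\alpha\in\mathbb C^E:\ \alpha_S\notin\ZZ\text{ for all }S\ne\emptyset\}.
\]
Below, $\ell'$ denotes an exponent which tends to infinity with the smoothness $\ell$ of the weight.

\begin{lem}[Continuation and asymptotics]\label{graph}
The function $I_G(\boldsymbol\alpha,1)$ extends holomorphically from $\{\operatorname{Re}\alpha_f>1\}$ to $U$. Suppose that two external times are $t-h$ and $t$, the others being fixed. Then, as $h\downarrow0$,
\begin{equation}\label{asym}
I_G(\boldsymbol\alpha,1)\sim\sum_{S\subset E}\ \sum_{j\ge-|E|}\ \sum_{l=0}^{m}c_{S,j,l}(\boldsymbol\alpha)\,h^{\alpha_S+j}\log^lh,
\end{equation}
with coefficients holomorphic on $U$. If $\boldsymbol\alpha\in U\cap(1,2)^E$ and $\phi\in C^\ell$, then $I_G(\boldsymbol\alpha,\phi)$ has an expansion of the same form up to $O(h^{\ell'})$.
\end{lem}

\begin{proof}
Split the integral according to the total order of the times. The external times cut $(0,L)$ into blocks, and the internal times cut each block into gaps. In a block of length $\varrho$, write the gaps as $\varrho u_i/\sum_{i'}u_{i'}$. We normalize by $\max u_i=1$, except in the block $(t-h,t)$, where we take $\max u_i=h$. Split again according to which $u_i$ is maximal in each block, and according to the order
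\[
1\ge w_1\ge\dots\ge w_{m+1}
\]
of the variables $u_i$ which are not normalized to $1$. One of them, say $w_s$, equals $h$. Put $w_i=z_1\cdots z_i$.

For small $h$, each gap is the corresponding $u_i$ times a smooth positive function of $z$. The Jacobian of the passage from the times to the $u_i$ is also smooth in $z$. The length of an edge is a sum of gaps, so it is $1$ or some $w_i$, times a smooth positive function. After inserting a cutoff which restricts to small $h$, each piece therefore has the form
\[
\int_{\{z\in(0,1]^{m+1}:\ z_1\cdots z_s=h\}}\psi(z,\boldsymbol\alpha)\prod_iz_i^{\alpha_{S_i}+n_i}\prod_{i\ne s}\frac{dz_i}{z_i}.
\]
Here $\psi$ is smooth on the closed cube and entire in $\boldsymbol\alpha$, and the sets $S_1\supset S_2\supset\cdots$ are nested. The $n_i\ge-|E|$ are integers, with $n_i\ge1$ whenever $i>s$ and $S_i=\emptyset$.

Taylor expansion in the variables $z_i$ with $i>s$ continues the corresponding integrals meromorphically. Poles can occur only where $\alpha_{S_i}\in\ZZ$ and $S_i\ne\emptyset$. This proves the first claim, for which no block needs to be distinguished.

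What remains is a multiplicative convolution in $z_1,\dots,z_s$. Expand to a high order $J$ in each of these variables. The monomial factors convolve to linear combinations of $h^{\alpha_{S_i}+j}\log^lh$. Their denominators are products of nonzero integers and of numbers $\alpha_{S_i\setminus S_{i'}}+j'$ with $S_i\supsetneq S_{i'}$, and these do not vanish on $U$. The remainder factors convolve to a function $\rho(x)=O(x^{J-C})$, where $C$ does not depend on $J$. It remains to consider
\[
\int_h^1(h/x)^\gamma\log^l(h/x)\,\rho(x)\,\frac{dx}x.
\]
If $\operatorname{Re}\gamma>J-C-1$, this is $O(h^{J-C-1})$. If $\operatorname{Re}\gamma<J-C$, the lower limit may be replaced by $0$ with the same error, which gives terms of the required form. All estimates are locally uniform on $U$. The coefficients are uniquely determined for generic $\boldsymbol\alpha$, so their local definitions agree on overlaps. For a weight of class $C^\ell$, we use the same argument with a finite $J$ proportional to $\ell$.
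\end{proof}

\subsection{Correlations and the output law}
Let $O_1,\dots,O_N\in\cR^+$ be placed at distinct positive times $x_v=t_v$, $v\le N$. Place a copy of $\cH$ at each of $m$ further times $x_{N+1},\dots,x_{N+m}$. Give every vertex $v$ its own variables $y^{(v)},p^{(v)}$, and set
\[
\Lambda=\sum_{u\ne v}\ \sum_{i,j\ge0}(-1)^j\,k_{\beta-i-j}(x_v-x_u)\,\frac{\partial}{\partial y_i^{(v)}}\cdot\frac{\partial}{\partial p_j^{(u)}}.
\]

\begin{defn}[Volterra correlation]
We define
\[
\corr{O_1(t_1)\cdots O_N(t_N)}_{e,m}=\frac1{e!\,m!}\int_{(0,L)^m}\Lambda^e\Big[\prod_{v\le N}O_v^{(v)}\prod_{v>N}\cH^{(v)}\Big]_{y=p=0}\,dx.
\]
This is a finite linear combination of integrals $I_G$ with $e$ edges. Their exponents lie in $U$ because $\beta$ is irrational, and we interpret them by Lemma~\ref{graph}. We write $\corr{\,\cdot\,}=\sum_{e,m}\kappa^e\nu^m\corr{\,\cdot\,}_{e,m}$, where $\kappa$ and $\nu$ are formal variables.
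\end{defn}

Correlations depend only on the germ of $(b,a,F)$. Edges point forward in time, and every internal vertex has one or two outgoing edges. Every directed path in a contributing graph can therefore be continued to an external vertex. It follows that $L$ is irrelevant, and that
\begin{equation}\label{last}
\text{one may set $p=0$ in the factor placed at the latest time.}
\end{equation}
Inserting the factor $1$ does not change a correlation. Moreover, the commutator of $\Lambda$ with the derivation $\partial$ acting at a vertex $v$ is $\partial\Lambda/\partial x_v$. Hence
\begin{equation}\label{transl}
\text{differentiating the integrand in $x_v$ amounts to applying $\partial$ to the factor at $v$.}
\end{equation}

The next lemma is a multi-time version of the expansions in \cite{FZ,CHPP}.

\begin{lem}[The law determines the correlations]\label{moments}
For any $T>0$, the law of $(Z_t)_{t\le T}$ determines all correlations $\corr{F^{c_1}(t_1)\cdots F^{c_N}(t_N)}$ of the components of $F$.
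\end{lem}

\begin{proof}
Consider the two-time process
\[
\Phi^\tau_t=\int_0^{t\wedge\tau}k(\tau-r)\big(b(Y_r)\,dr+\sigma(Y_r)\,dW_r\big).
\]
For a smooth function $\psi(z_1,\dots,z_j)$ with bounded derivatives, It\^o's formula gives
\[
\EE\,\psi(\Phi_t^{x_1},\dots,\Phi_t^{x_j})=\psi(0)+\int_0^t\EE\,(L_r\psi)(\Phi_r^{x_1},\dots,\Phi_r^{x_j},\Phi_r^r)\,dr,
\]
where $L_r\psi=\cH\big(z_{j+1},\sum_{i\le j}k(x_i-r)\nabla_{z_i}\big)\psi$.

All moments of $Y$ are locally bounded \cite[Lemma 3.1]{ALP}. The Burkholder--Davis--Gundy inequality then gives $\EE|Y_r|^s=O(r^{sH})$ for every $s\ge2$. Let $\vartheta$ be a bounded function which equals the identity near the components of $F(0)$. When all times are $O(\varepsilon)$, we may replace $\vartheta\circ F^c$, and the coefficients $b,a$ in $L_r$, by smooth compactly supported functions with the same germs. The error is smaller than any power of $\varepsilon$.

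We now iterate the formula. By the Cauchy--Schwarz inequality, each integration gains a factor $O(\varepsilon^{\min(\beta,2H)})$. Since $e^{w\cdot\nabla_p}\cH(y,p)|_{p=0}=\cH(y,w)$, we obtain
\[
\EE\prod_{i=1}^N\vartheta(Z^{c_i}_{\varepsilon t_i})\sim\sum_{m\le e\le2m}\varepsilon^{e(\beta-1)+m}\corr{F^{c_1}(t_1)\cdots F^{c_N}(t_N)}_{e,m}.
\]
The exponents tend to infinity, and they are pairwise distinct because $\beta$ is irrational.
\end{proof}

\subsection{Nondegeneracy}
We will use the following identity, valid for $0<h<\eta$, $\gamma>0$ and $\alpha+\gamma\notin\ZZ$:
\begin{equation}\label{beta}
\begin{aligned}
\int_0^\eta(u+h)^{\alpha-1}u^{\gamma-1}du={}&\frac{\sin\pi\alpha}{\sin\pi(\alpha+\gamma)}\,B(\alpha,\gamma)\,h^{\alpha+\gamma-1}\\
&+\sum_{j\ge0}\binom{\alpha-1}j\frac{\eta^{\alpha+\gamma-1-j}}{\alpha+\gamma-1-j}\,h^j.
\end{aligned}
\end{equation}
For $\alpha+\gamma<1$ it follows by writing $\int_0^\eta=\int_0^\infty-\int_\eta^\infty$, and in general by analytic continuation.

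We order the pairs $(e,m)$ lexicographically by $(e,e-m)$, and we set $\mu(t)=b(0)k_{\beta+1}(t)$.

\begin{lem}[Nondegeneracy]\label{nondeg}
Let $\Delta\in\cR$ be nonzero. Then $\corr{\Delta(s)\Delta(t)}$ does not vanish identically on $\{s<t\}$. Let $(e_0,m_0)$ index its first nonzero term. Suppose that all monomials of $O\in\cR$ have degree at least $d$, and let $O_d$ be its part of degree $d$. Then
\[
\corr{\Delta(s)\,(\Delta O)(t)}_{e_0+d,\,m_0+d}=O_d\big(\mu(t),\mu'(t),\dots\big)\corr{\Delta(s)\Delta(t)}_{e_0,m_0}.
\]
\end{lem}

\begin{proof}
Let $\Delta_0$ be the nonzero homogeneous part of $\Delta$ of lowest degree. Each factor of a monomial needs an incoming edge, so $e\ge2\deg\Delta_0$. In the case of equality, no edge ends at an internal vertex. These terms are given by Wick's formula, with mean $\mu$ and covariance $a(0)C$, where
\[
C(t,s)=\int_0^sk(t-r)k(s-r)\,dr.
\]
A pairing of $y_i$ at $t$ with $y_j$ at $s$ contributes $a(0)\,\partial_t^i\partial_s^jC(t,s)$. A pairing within one factor contributes a multiple of a power of its time. The number of pairings is $e-m$.

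Let $\Delta_1(t;y)$ be the part of lowest degree in $y$ of $\Delta_0(\mu(t)+y_0,\mu'(t)+y_1,\dots)$. The term with the fewest pairings is the centered Wick expectation $w(s,t)$ of $\Delta_1(s;\cdot)\Delta_1(t;\cdot)$. The same description applies to $\Delta O$. There, the term with this number of pairings is $O_d(\mu(t),\mu'(t),\dots)\,w(s,t)$. Both claims therefore follow once we show that $w\not\equiv0$.

Put $h=t-s$. By \eqref{beta}, $C(t,s)=A(t,s)+c\,h^{2H}$, where $c\ne0$, $A$ is analytic near the diagonal, and $A(t,t)>0$. We have
\[
\partial_t^i\partial_s^jh^{2H}=(-1)^i\,\frac{\Gamma(i+j-2H)}{\Gamma(-2H)}\,h^{2H-i-j}.
\]
The matrix with entries $\Gamma(i+j-2H)=\int_0^\infty x^{i+j-2H-1}e^{-x}dx$, $i,j\ge1$, is positive definite.

Give $y_j$ the weight $j$, and fix $t$ with $\Delta_1(t;\cdot)$ containing every monomial whose coefficient is not identically zero. Let $D$ be the largest weight of these monomials. Among those of weight $D$, let $l$ be the smallest number of factors of positive weight. Let $\Delta_2$ collect the monomials with these values of $D$ and $l$.

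We compute the coefficient of $h^{2Hl-2D}$ in $w$. Since $H$ is irrational, exactly $l$ pairings must use the singular part of $C$, and they must carry the total weight $2D$. Thus both monomials belong to $\Delta_2$, and these pairings match their factors of positive weight. The remaining factors $y_0$ are paired through $a(0)A(t,t)$. The coefficient is consequently a nonzero multiple of $\EE\|\Delta_2(\zeta,\cdot)\|^2$. Here $\zeta$ is a centered Gaussian vector with covariance $a(0)A(t,t)$. The norm on symmetric $l$-tensors is induced by $a(0)$ and the positive definite matrix above. This expectation is positive.
\end{proof}

\section{The product expansion}
We now describe what happens when two external times merge. The first step turns an integral over the past into a Volterra integral between the two times.

\begin{lem}[Reflection]\label{reflection}
Let $\alpha,\alpha'>1$ with $\alpha+\alpha'\notin\ZZ$, and let $\phi(r,h)$ be of class $C^\ell$ with compact support. Up to a polynomial in $h$ and an error $O(h^{\ell'})$,
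\[
\int_{-\infty}^{t-h}k_\alpha(t-r)k_{\alpha'}(t-h-r)\,\phi\,dr=\frac{\sin\pi\alpha}{\sin\pi(\alpha+\alpha')}\int_{t-h}^tk_\alpha(t-r)k_{\alpha'}(r-t+h)\,\phi\,dr.
\]
\end{lem}

\begin{proof}
Expand $\phi$ in powers of $u=t-h-r$. The remainder vanishes to high order at $u=0$. It contributes a function with many derivatives in $h$ on the left, and $O(h^{\ell'})$ on the right. For the monomial $u^j$, apply \eqref{beta} with $\gamma=\alpha'+j$. The sign $(-1)^j$ produced by the sine agrees with $u^j=(-1)^j(r-t+h)^j$.
\end{proof}

Let $\Pi$ be a product of elements of $\cR^+$ placed at fixed times different from $t$. By Lemma~\ref{graph}, every coefficient of $\corr{O(t)O'(t-h)\Pi}$ has an expansion as $h\downarrow0$. Its \emph{part of class $i$} consists of the terms with exponent in $i\beta+\ZZ$. Different classes do not overlap. For $P=\sum_lP_l\,\partial^{-\alpha-l}$, we write
\[
P[h]=\sum_lP_l\,k_{\alpha+l}(h).
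\]

\begin{prop}[Product expansion]\label{OPE}
The expansion of $\corr{O(t)O'(t-h)\Pi}$ has the following parts.
\begin{enumerate}
\item For $O,O'\in\cR^+$, the part of class $0$ is
\[
\sum_{l\ge0}\frac{(-h)^l}{l!}\corr{(O\,\partial^lO')(t)\,\Pi}.
\]
\item For $O\in\cR^+$ and $O'\in\cR$, the part of class $2$ is
\[
\kappa^2\nu\,\frac{\sin\pi\beta}{\sin2\pi\beta}\corr{\{O,O'\}_2[h](t)\,\Pi}.
\]
\item For $O,O'\in\cR$, the part of class $3$ is
\[
\frac{\kappa^3\nu^2}{\sin3\pi\beta}\corr{\big(\sin(2\pi\beta)\,\{O,O'\}_3+\sin(\pi\beta)\,\{O',O\}_3^*\big)[h](t)\,\Pi}.
\]
\end{enumerate}
\end{prop}

\begin{proof}
The part of class $i$ comes from the sets $S$ with $|S|=i$ in \eqref{asym}. Fix a graph, a set $S$ and an index $j$. Since $c_{S,j,l}$ is holomorphic on $U$, it suffices to compute it for generic real exponents satisfying
\[
\alpha_f\in(1,2)\ \text{ for }f\in S,\qquad\alpha_f>\ell+1\ \text{ for }f\notin S,
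\]
with $\ell$ as large as we wish. The edges outside $S$ then form a weight of class $C^\ell$.

\emph{Step 1: localization.} Let $\chi$ be a smooth cutoff which equals $1$ near $0$ and has very small support. For $f\in S$, write $k_{\alpha_f}=\chi k_{\alpha_f}+(1-\chi)k_{\alpha_f}$. The second summand is smooth and can be absorbed into the weight. By the last assertion of Lemma~\ref{graph}, any term containing it produces only exponents attached to proper subsets of $S$. We may thus assume that all edges of $S$ are short.

Suppose that some edge of $S$ does not lie on a simple undirected path in $S$ between the two merging vertices. Then either $S$ has a component containing neither of them, or a nonempty part of $S$ hangs from a single vertex near $t$. In the first case, integrate out that component. In the second case, integrate out the hanging part, in coordinates relative to the vertex from which it hangs. Either operation leaves a $C^\ell$ weight and fewer edges, so $c_{S,j,l}=0$. A set of short edges joining the merging vertices cannot contain another external vertex.

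\emph{Step 2: the remaining sets.} In case (1), $S$ is empty. In case (2), no edge leaves $O'$, and graphs with a directed path from $O$ to $O'$ vanish. The only possibility is
\[
O\leftarrow v\to O',
\]
and the factor at $v$ becomes $\partial_{p_0}^2\cH=a$. In case (3), no edge leaves $O$ or $O'$, and at most two edges leave an internal vertex. The possibilities are
\[
O\leftarrow u\leftarrow v\to O'\qquad\text{and}\qquad O\leftarrow v\to u\to O'.
\]
Here the factor at $v$ becomes $a$, and the factor at $u$ becomes $\nabla\partial_{p_0}\cH=M$.

\emph{Step 3: evaluation.} Integrate first over the internal vertices not incident to $S$. This leaves a $C^\ell$ weight in the times of the cluster formed by $S$ and the merging vertices. In case (3), integrate next over $x_u$. This joins the two edges at $u$ into one edge, whose exponent is their sum, and replaces the weight by a Beta average along that edge. In cases (2) and (3), we now apply Lemma~\ref{reflection} to $x_v$, and undo the Beta average. The result is an integral over a chain of times lying between $t-h$ and $t$.

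Suppose that the edges of $S$ enter $O$ through $y_i$ and $O'$ through $y_{i'}$. At the actual exponents $\beta-i$ and $\beta-i'$, the sine factors for the three sets above are
\[
(-1)^{i'}\frac{\sin\pi\beta}{\sin2\pi\beta},\qquad(-1)^{i'}\frac{\sin2\pi\beta}{\sin3\pi\beta},\qquad(-1)^{i'}\frac{\sin\pi\beta}{\sin3\pi\beta}.
\]
The sign $(-1)^{i'}$ is the one which occurs in $D_{O'}^*$.

Finally, expand the weight at the point where all times of the cluster equal $t$. An edge outside $S$ with both ends in the cluster vanishes there to order $\ell$, so such graphs contribute nothing. For the other graphs, the Taylor coefficients are integrals for the graph in which the cluster is contracted to one vertex. By \eqref{transl}, differentiating in a time of the cluster applies $\partial$ to the corresponding factor. The identities
\[
k_\alpha(x)\,g(t-x)\sim\sum_j\binom{-\alpha}jg^{(j)}(t)\,k_{\alpha+j}(x),\qquad k_\alpha*k_{\alpha'}=k_{\alpha+\alpha'}
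\]
show that the chain integrals expand according to the multiplication rule for formal operators. The three sets therefore give
\[
D_OKaKD_{O'}^*,\qquad D_OKMKaKD_{O'}^*,\qquad D_OKaKM^\top KD_{O'}^*.
\]
The empty set gives the Taylor series in (1). All these expressions are holomorphic in the exponents, so they remain valid on $U$. The number of ways of choosing the labels of the edges and internal vertices of $S$ converts $1/(e!\,m!)$ into the normalization of the contracted graph. Summing over graphs proves the proposition.
\end{proof}

\section{Uniqueness and classification}
In the first two subsections, we fix two reduced germs $(b,a,F)$ and $(\tilde b,\tilde a,\tilde F)$, with $a(0)$ and $\tilde a(0)$ positive definite. We assume that all correlations of the components of $F$ agree with those of $\tilde F$.

\subsection{The common algebra}
We consider pairs $(O,\tilde O)$ and perform all operations componentwise. A pair is usually denoted by its first component.

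\begin{defn}[Common algebras]
Let $\cA\subset\cR\times\tilde\cR$ be the smallest unital algebra which contains the pairs $(F^c,\tilde F^c)$, is stable under $\partial$, and contains the coefficients of $\{O,O'\}_2$ for $O,O'\in\cA$.

Let $\cA^+\subset\cR^+\times\tilde\cR^+$ be the smallest $\partial$-stable algebra containing $\cA$, the coefficients of $\{O,O'\}_3$ for $O,O'\in\cA$, and the coefficients of $\{O,O'\}_2$ for $O\in\cA^+$ and $O'\in\cA$.
\end{defn}

\begin{lem}\label{common}
Every correlation of elements of $\cA^+$ has the same value for the two germs. Both projections of $\cA$ are injective.
\end{lem}

\begin{proof}
Suppose that all correlations agree on some set of pairs. We may add the unit and take linear combinations. Apply Proposition~\ref{OPE} successively at each external time, and compare coefficients. This shows that we may also add products, derivatives, the stated coefficients of $\{\cdot,\cdot\}_2$, and the coefficients of
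\[
\sin(2\pi\beta)\,\{O,O'\}_3+\sin(\pi\beta)\,\{O',O\}_3^*.
\]
Exchanging $O$ and $O'$ and taking the adjoint exchanges the two sines. Since $\sin2\pi\beta\ne\pm\sin\pi\beta$, we obtain the coefficients of $\{O,O'\}_3$. This proves the first claim. If $(O,0)\in\cA$, then $\corr{O(s)O(t)}=0$, and so $O=0$ by Lemma~\ref{nondeg}. The other projection is treated in the same way.
\end{proof}

Thus $\cA$ has a field of fractions $\cB\subset\cL\times\tilde\cL$, and a nonzero element of $\cB$ has two nonzero components. We set $\cB^+=\{O/\Delta:\ O\in\cA^+,\ \Delta\in\cA\setminus\{0\}\}$.

To differentiate these objects, let $X$ be a Laurent series in $\lambda^{-1}$ with coefficients in $\cL^n$. Define the derivation
\[
\delta_XO=\sum_j\frac{\partial O}{\partial y_j}\,(\lambda+\partial)^jX=D_O(\lambda+\partial)X.
\]
It represents the variation of $O$ in the direction $e^{\lambda t}X$, and it satisfies $\delta_X\partial=(\lambda+\partial)\delta_X$. The next lemma shows that the fractional kernel separates the three terms of the Leibniz rule. This is the source of affine rigidity.

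\begin{lem}[Separation]\label{sep}
Let $P,Q$ be rows or matrices of differential operators over $\cL$. Then $\delta_X(PKaKQ^*)(\omega)=J_0+J_1+J_2$, where
\begin{align*}
J_0&=\big((\delta_XP)KaKQ^*\big)(\omega),\\
J_1&=P(\omega+\lambda+\partial)\,(\omega+\lambda+\partial)^{-\beta}\,(\nabla a\cdot X)\,(\omega+\partial)^{-\beta}\,Q^*(\omega),\\
J_2&=P(\omega+\lambda+\partial)\,(\omega+\lambda+\partial)^{-\beta}\,a\,(\omega+\lambda+\partial)^{-\beta}\,\delta_XQ^*(\omega).
\end{align*}
Suppose that all coefficients of the sum lie in a real vector space $\cW$. Then, for each $i$, every homogeneous component in $(\omega,\lambda)$ of $\omega^{2\beta}(1+\lambda/\omega)^{i\beta}J_i$ has entries in $\cW\otimes\RR(\omega,\lambda)$. The same holds for pairs.
\end{lem}

\begin{proof}
The decomposition follows from the Leibniz rule and from $\delta_X\partial=(\lambda+\partial)\delta_X$. Expanding the fractional powers in $\partial$ gives
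\[
J_i=\omega^{-2\beta}(1+\lambda/\omega)^{-i\beta}\sum_{d\le d_0}J_{i,d},
\]
where $J_{i,d}$ is a finite $\cL$-linear combination of real rational functions, homogeneous of degree $d$. Expansion in $\lambda/\omega$ preserves the degree. Apply any real linear functional which vanishes on $\cW$. In each degree, we obtain a linear relation over $\RR(z)$ between $1$, $(1+z)^{-\beta}$ and $(1+z)^{-2\beta}$, with $z=\lambda/\omega$. These functions are linearly independent over $\RR(z)$, since $\beta$ is irrational. Hence the functional annihilates each $J_{i,d}$.
\end{proof}

\subsection{A common frame}
Let $\Omega$ be the left $\cB[\partial]$-module generated by the $D_O$ with $O\in\cA$. For $P,Q\in\Omega$, the operator $PKaKQ^*$ has coefficients in $\cB$. Taking $P=Q$ and using \eqref{pos}, we see that the two components of $P$ have the same order. If $\xi$ and $\eta$ are the leading coefficients of $P$ and $Q$, then $\xi a\eta^\top\in\cB$.

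\begin{lem}[Existence of a frame]\label{frame}
We have $n=\tilde n$. There is an $n\times n$ operator $\Xi=\xi\,\partial^s+\cdots$ of some order $s$, with rows in $\Omega$, such that both components of $\xi$ are invertible.
\end{lem}

\begin{proof}
We work in the first component. Let $\cE$ be the $\cL$-span of the leading coefficients of the elements of $\Omega$. Choose $\Xi_1,\dots,\Xi_r\in\Omega$, of a common order $s$, whose leading coefficients $\xi_i$ form a basis of $\cE$. By \eqref{pos}, the Gram matrix $(\xi_ia\xi_j^\top)$ is invertible over $\cB$. Hence every leading coefficient is a $\cB$-linear combination of the $\xi_i$.

Let $v\in\cL^n$ be annihilated by $\cE$. Solving recursively, we find $X=v+O(\lambda^{-1})$ with $\Xi_i(\lambda+\partial)X=0$ for all $i$. We claim that $P(\lambda+\partial)X=0$ for every $P\in\Omega$. If not, choose a counterexample for which the nonnegative integer
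\[
\operatorname{ord}P-\deg_\lambda\big(P(\lambda+\partial)X\big)
\]
is minimal. For suitable $c_i\in\cB$, the operator $\partial^sP-\sum_ic_i\,\partial^{\operatorname{ord}P}\,\Xi_i$ has order less than $s+\operatorname{ord}P$. It maps $X$ to $(\lambda+\partial)^sP(\lambda+\partial)X$, which contradicts minimality.

Consequently, $\delta_X$ vanishes on $\cB$. Lemma~\ref{sep} with $\cW=0$ gives $J_0=J_1=0$. Taking the top component of $J_1$, we obtain
\begin{equation}\label{vertical}
(\delta_XP)KaKQ^*=0\quad(P,Q\in\Omega),\qquad\xi_i\,(\nabla a\cdot v)\,\xi_j^\top=0.
\end{equation}

We next show that $\delta_XD_O=0$ for $O\in\cA$. Let $P'$ be a coefficient of this series in $\lambda$. By \eqref{vertical} and adjunction, $D_OKaKP'^*=0$. Apply Lemma~\ref{sep} to this identity, with a constant vector $w\in\RR^n$ in place of $X$. Since $\delta_w=\sum_j\lambda^j\,w\cdot\partial/\partial y_j$, the identity remains true when $D_O$ is replaced by any of its first partial derivatives. The operator $P'$ is an $\cL$-linear combination of these derivatives. Therefore $P'KaKP'^*=0$, and $P'=0$ by \eqref{pos}.

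Now apply $\delta_w$, with a new parameter $\lambda'$, to the identity $D_O(\lambda+\partial)X=0$. By the symmetry of second derivatives, the term in which $\delta_w$ falls on $D_O$ equals
\[
\sum_j\lambda'^j\,\delta_X\Big(\frac{\partial O}{\partial y_j}\Big)w=0.
\]
Thus $D_O(\lambda+\lambda'+\partial)\,\delta_wX=0$, and the same holds with $\Xi_i$ in place of $D_O$. The coefficient of $\lambda^s$ gives $\xi_i\,\delta_wv=0$.

We have shown that the annihilator of $\cE$ is stable under all partial derivatives in $y_0,y_1,\dots$. Its reduced echelon basis therefore has constant entries, so it is spanned by a real subspace $\cN\subset\RR^n$. We have $\nabla F^c=D_{F^c}\in\cE$. Together with the second identity in \eqref{vertical}, this shows that $\cN$ is invisible. Hence $\cN=0$ and $r=n$. The Gram matrix is invertible in the second component as well, so $\tilde n\ge n$. By symmetry $\tilde n=n$, and the lemma follows.
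\end{proof}

For a tensor $\sT$, let $\sT^\xi$ denote its components in this frame. They are obtained by applying $\xi$ to each upper index and $\xi^{-1}$ to each lower index. For example, $g:=a^\xi=\xi a\xi^\top$ is an invertible matrix over $\cB$.

\begin{lem}[The flat connection is common]\label{tensors}
For every $j\ge0$, the entries of $(\nabla^jF)^\xi$ and $(\nabla^ja)^\xi$ lie in $\cB$, and those of $(\nabla^jM)^\xi$ lie in $\cB^+$. The entries of $\xi y_1$ lie in $\cB$.
\end{lem}

\begin{proof}
\emph{Step 1: derivatives.} For $j=0$, the claim is clear for $F$ and $a$. For $M$, it follows from the leading coefficient $\pm M^\xi g$ of $\Xi KMKaK\Xi^*$. Let $X$ be a column of
\[
(-1)^s\lambda^{2\beta-s}(KaK\Xi^*)(\lambda)=\xi^{-1}g+O(\lambda^{-1}).
\]
Up to the same scalar factor, $\delta_XO$ is an entry of $(D_OKaK\Xi^*)(\lambda)$. Hence $\delta_X$ maps $\cB$ and $\cB^+$ to series with coefficients in $\cB$ and $\cB^+$, respectively.

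Apply Lemma~\ref{sep} with $P=Q=\Xi$ and $\cW=\cB$. The coefficient of $\omega^{2s-2\beta}$ in $J_0$ is $\pm(\delta_X\xi)\,\xi^{-1}g$. Thus $(\delta_X\xi)\,\xi^{-1}$ has coefficients in $\cB$.

Suppose that $\sT$ depends only on $(y_0,p_0)$, and that $\sT^\xi$ has entries in $\cB$ or in $\cB^+$. By the Leibniz rule, the series
\begin{equation}\label{cov}
(\delta_X\sT)^\xi=(\nabla\sT)^\xi\cdot\xi X
\end{equation}
has coefficients in the same ring. As $X$ runs over the columns, the leading coefficients give $(\nabla\sT)^\xi g$. The first assertion follows by induction.

\emph{Step 2: a frame of order zero.} From now on, $\sT$ runs over the tensors $\nabla^jF$ and $\nabla^ja$. A real vector $v$ with $\nabla\sT(0)\cdot v=0$ for all $\sT$ spans an invisible subspace, so it is zero. It follows that
\begin{equation}\label{inj}
v\longmapsto\big((\nabla\sT)^\xi\cdot v\big)_{\sT}\quad\text{is injective on }\cL^n.
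\end{equation}
The matrix of this map has entries in the field $\cB$, so it has a left inverse over $\cB$. By \eqref{cov}, $\xi X$ has coefficients in $\cB$. The same is then true of $\xi KaK\Xi^*$, and of
\[
\xi KaK\xi^\top=(\xi KaK\Xi^*)\,(\Xi KaK\Xi^*)^{-1}\,(\xi KaK\Xi^*)^*.
\]

\emph{Step 3: the velocity.} Put $v=\xi y_1$ and $\sA=(\partial\xi)\,\xi^{-1}$. We claim that the three expressions
\begin{equation}\label{system}
\sA g-g\sA^\top,\qquad\sA\big((\nabla a)^\xi\cdot w\big)\ \ (w\in\RR^n),\qquad(\nabla\sT)^\xi\cdot v+\sA\cdot\sT^\xi
\end{equation}
have entries in $\cB$. In the last one, $\sA$ acts on tensors as a derivation.

The first follows from
\[
(\xi KaK\xi^\top)(\omega)=g\,\omega^{-2\beta}-\beta\,(\partial g-\sA g+g\sA^\top)\,\omega^{-2\beta-1}+\cdots.
\]
For the second, apply Lemma~\ref{sep} with $P=Q=\xi$. The component $J_{1,-1}$ is a combination of the linearly independent functions $1/\lambda$, $1/(\omega+\lambda)$ and $1/\omega$. The coefficient of $1/\omega$ is $-\beta\,((\nabla a)^\xi\cdot w')\,\sA^\top$, where $w'$ is the column of $g$ corresponding to $X$. Transposing and using the invertibility of $g$ gives the claim. The third expression equals $\partial(\sT^\xi)$.

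We regard \eqref{system} as a linear system for $(v,\sA)$ with coefficients in $\cB$. Suppose that $(v',\sA')$ solves the homogeneous system over $\cL$. The first equation, and the third with $\sT=a$, give
\[
(\nabla a)^\xi\cdot v'+2g\sA'^\top=0.
\]
Multiplying on the left by $\sA'$ and using the second equation, we find $\sA'g\sA'^\top=0$. Thus $\sA'=0$ by \eqref{pos}, and then $v'=0$ by \eqref{inj}. The system has full rank, and Cramer's rule shows that $v$ has entries in $\cB$.
\end{proof}

\subsection{The rigidity theorem}
We can now prove the main result.

\begin{thm}[Affine rigidity]\label{main}
Let $H\in(0,1)$ be irrational. Consider two models, of arbitrary dimensions. Thus $b,a,F$ are analytic near the deterministic initial point and $a$ is invertible there, and likewise for the second model. Suppose that $Z$ and $\tilde Z$ have the same law on $[0,T]$ for some $T>0$.
\begin{enumerate}
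\item The reductions of the two models are conjugate.
\item If both models are reduced, then the germs $(b,a,F)$ and $(\tilde b,\tilde a,\tilde F)$ are conjugate.
\end{enumerate}
\end{thm}

\begin{proof}
By Lemma~\ref{moments}, the correlations of $F$ and $\tilde F$ agree. We use only this fact, and we begin with (2). Lemma~\ref{frame} gives $n=\tilde n$. After linear changes of coordinates, we may assume that $a(0)=\tilde a(0)=\mathrm{Id}$.

Let $\Psi\in\cR^+$ be a complete contraction of $d$ copies of $y_1$ and finitely many of the tensors $\nabla^jF^c$, $\nabla^ja$, $\nabla^jM$ and $a^{-1}$. Let $\tilde\Psi$ be the same contraction for the second germ. A complete contraction can be computed in any frame, so $(\Psi,\tilde\Psi)\in\cB^+$ by Lemma~\ref{tensors}. Choose $\Delta\in\cA\setminus\{0\}$ with $\Delta\Psi\in\cA^+$. By Lemma~\ref{common}, the correlations
\[
\corr{\Delta(s)\Delta(t)}\qquad\text{and}\qquad\corr{\Delta(s)\,(\Delta\Psi)(t)},\qquad s<t,
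\]
are the same for the two germs. By \eqref{last}, we may set $p=0$ in $\Psi$, which replaces $M$ by $\nabla b$. We now apply Lemma~\ref{nondeg} and use $\mu'(t)=b(0)k(t)$. It follows that
\[
\Psi\big|_{y_0=0,\ y_1=b(0),\ p=0}=\tilde\Psi\big|_{y_0=0,\ y_1=\tilde b(0),\ p=0}.
\]

Since $a$ and $a^{-1}$ may be inserted freely, all complete Euclidean contractions of the tensors
\[
\nabla^jF^c(0),\qquad\nabla^ja(0),\qquad\nabla^jb(0),\qquad j\ge0,
\]
agree for the two germs. By the first fundamental theorem for the orthogonal group \cite{Weyl}, such contractions span the polynomial $O(n)$-invariants of any finite family of tensors. Polynomial invariants separate the orbits of a compact group. Hence, for each $J$, the set of $R\in O(n)$ which match all tensors with $j\le J$ is nonempty. These sets are compact and decreasing, so they have a common element. By analyticity, this element is a conjugacy.

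For (1), note that in a correlation of components of $F$, the terms with $e=2m$ are exactly those which do not involve the drift. The correlations therefore still agree when $b$ and $\tilde b$ are replaced by zero. The driftless correlations of a germ equal those of its reduction. Indeed, the operators $L_r$ in the proof of Lemma~\ref{moments} then preserve functions of $\pi z_1,\pi z_2,\dots$, and act on them through $\bar a$. The reductions are reduced germs, so the preceding argument applies to them.
\end{proof}

\begin{cor}[Classification]\label{classification}
Let $H\in(0,1)$ be irrational and $T>0$, and consider two globally analytic models.
\begin{enumerate}
\item If both are driftless, their outputs have the same law on $[0,T]$ if and only if their reductions are conjugate.
\item If both are reduced, their outputs have the same law on $[0,T]$ if and only if they are conjugate.
\item If the first is reduced and the outputs have the same law on $[0,T]$, then $\tilde n\ge n$. If moreover $\tilde n=n$, the models are conjugate.
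\end{enumerate}
\end{cor}

\begin{proof}
Necessity in (1) and (2) is Theorem~\ref{main}. For sufficiency, note that invisibility and conjugacy extend to the whole space by analyticity. In case (1), the martingale representation theorem shows that $\pi Y$ solves, on an extension of the probability space, the driftless equation with coefficient $\bar a^{1/2}$. This coefficient has linear growth. It is locally Lipschitz, being the square root of a nonnegative $C^2$ matrix function \cite[Theorem 5.2.3]{SV}. Volterra equations with the kernel $k$ and Lipschitz coefficients have unique strong solutions \cite[Theorem 3.3]{ALP}. By localization, the law of $\pi Y$ is determined by $\bar a$, and that of $Z$ by $(\bar a,\bar F)$. Case (2) follows in the same way, with coefficients $b$ and $a^{1/2}$.

In case (3), the reduction of the second model has dimension $n$ by Theorem~\ref{main}(1). Thus $\tilde n\ge n$, and equality means that the second model is reduced.
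\end{proof}

\section{Special cases}
We conclude with two applications, and with two examples which explain the role of the assumptions.

\subsection{Nonlinear factors}
For diffusions, a nonlinear function of the solution can solve an autonomous equation of the same type. The Lamperti transform and the Bessel processes are standard instances. This cannot happen in our class.

\begin{cor}\label{nofactor}
Let $H\in(0,1)$ be irrational. If the output $F(Y)$ of a model has the same law on $[0,T]$ as the state process $\tilde Y$ of another model, then $F$ is affine near the initial point.
\end{cor}

\begin{proof}
Observe the second model through the identity map, so that it is reduced. By Theorem~\ref{main}(1), $\bar F$ is affine. Hence so is $F=\bar F\circ\pi$.
\end{proof}

\subsection{Observations with a continuous symmetry}
Let $\mathbf y=0$, $a=\mathrm{Id}$ and $F(y)=|y|^2$. For irrational $H$, Theorem~\ref{main} shows that the law of $|Y|$ determines the dimension, and determines the analytic drift up to an orthogonal transformation. This includes the part of the drift which is tangent to the spheres. For instance, take $n=2$ and $b(y)=\theta y^\perp$, where $y^\perp$ is the rotation of $y$ by a right angle. Then $|\theta|$ is determined. For $H=1/2$, the process $|Y|$ is a two-dimensional Bessel process for every $\theta$.

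\subsection{The constant kernel and degenerate noise}
For $H=1/2$, uniqueness fails even if arbitrary diffeomorphisms are allowed. The following example is due to Rogers and Pitman \cite{RP}. Take $n=1$, $\mathbf y=0$, $\sigma=1$ and $F(y)=y^2$, with
\[
b(y)=1\qquad\text{or}\qquad\tilde b(y)=\tanh y.
\]
The two state processes have densities $e^{W_T-T/2}$ and $\cosh(W_T)\,e^{-T/2}$ with respect to Wiener measure. The second density is the symmetrization of the first, so the outputs have the same law. The only diffeomorphisms preserving $F$ are $y\mapsto\pm y$, and neither matches the drifts. Both models are reduced, so for every irrational $H$ their output laws differ on every interval $[0,T]$.

Some nondegeneracy of the noise is also necessary. Take $n=1$, $\mathbf y=0$ and $\sigma=0$, and let $E_\beta$ be the Mittag-Leffler function. The two systems
\[
b(y)=1+y,\quad F(y)=y\qquad\text{and}\qquad\tilde b(y)=1,\quad\tilde F(y)=E_\beta\big(\Gamma(\beta+1)\,y\big)-1
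\]
both produce the output $E_\beta(t^\beta)-1$, although $F$ is affine and $\tilde F$ is not.

\end{document}
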